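# When Is Cosine-Type Collaborative Recommendation Consistent for Every Item?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosine-type nearest neighbor recommendation is consistent for a given item exactly when the corresponding regression function is positively homogeneous. A recommendation system has to predict every item, and all these conditions bear on one joint distribution. We ask whether they can hold together when a new user rates $q$ items. For linear factor models with continuously differentiable regression functions, we prove that the items predicted consistently have rank at most $q$. For items in general position, consistency on the whole catalogue is therefore equivalent to a noiseless low-rank model. For smooth increasing predictions, we give a distribution-free lower bound on the asymptotic bias. Differentiability cannot be dispensed with: for each $q\ge3$ we construct full-rank distributions under which the method is consistent for every item, with Lipschitz regression functions that are infinitely differentiable off a single ray.

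## 1 Introduction

A collaborative recommendation system predicts the ratings a user has not given from those she has given and from a database of other users. Many standard methods are proportional: if Carol's marks are twice Alice's, then every prediction made for Carol is twice the one made for Alice. The main example is the nearest neighbor method based on cosine similarity.

Biau, Cadre and Rouvière [3] gave this method a probabilistic foundation. They fix one item of interest and show that the estimate can be consistent only if the regression function is itself proportional. They call this condition $(\mathbf F)$, and prove that it is also sufficient. Later guarantees for neighbor methods, such as those of Bresler et al. [5], concern latent source models (see the survey of Chen and Shah [7]).

In a working system, each film is predicted for some users and serves as a predictor for others. Condition $(\mathbf F)$ is then needed for many regressions of the same random vector, and these requirements may contradict each other. To our knowledge, their compatibility has not been studied. We obtain the following answers.

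- In a linear factor model with $C^1$ regression functions, the items that can be predicted consistently from any $q$ ratings have rank at most $q$ (Theorem 3.1). Thus the neighbor method, although nonparametric, needs the exact low-rank hypothesis of matrix completion (Candès and Recht [6]). A similar obstruction arises for a single item when the number of ratings varies between users (Theorem 3.2).
- For $C^2$ increasing proportional predictions, the $L_1$ distance to the regression functions is at least a constant times the mean squared prediction error, whatever the distribution (Theorem 4.1).
- Both conclusions fail if differentiability is lost on one ray. There are bounded exchangeable ratings with a density such that the regression of any item on any $q\ge3$ others is exactly their midrange. The same holds for every symmetric function close to the midrange (Theorem 5.1).

Compatibility of conditional specifications is a classical subject (Arnold et al. [1]). It was raised in collaborative filtering by Heckerman et al. [11], and Pennock et al. [12] studied scale invariance as an axiom of social choice. The closest mathematical precedents lie elsewhere. The case $q=1$ is the old observation that a Bayes estimate with positive risk cannot be unbiased (Blackwell and Girshick [4]). For linear regression functions, the obstruction is the impropriety of intrinsic autoregressions (Besag and Kooperberg [2]). Invariant predictive distributions likewise come from improper priors (Eaton and Sudderth [9]). In forecast aggregation, a nontrivial weighted average of calibrated forecasts is never the regression function (Dawid et al. [8], Ranjan and Gneiting [14]), and Satopää [16] extends this to nonlinear strict means when information is finite. Theorem 3.1 assumes neither linearity, nor monotonicity, nor finiteness, and constrains conditional means only.

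Section 2 sets up the problem. The rank theorem is proved in Section 3, the bias bound in Section 4 and the existence theorem in Section 5. Section 6 collects the technical lemmas.

## 2 A model with several items of interest

### 2.1 Ratings and masks

There are $D=d+1$ items. The preferences of a user form a random vector $Z=(Z_1,\dots,Z_D)\in[1,s]^D$, where $s>1$. For a set $m$ of items we write $Z_m=(Z_i)_{i\in m}$, and $x_{-j}$ denotes the vector $x$ without its $j$th coordinate.

The *rank* of a set $G$ of items is the dimension of the linear span of the random variables $Z_j$, $j\in G$. Almost surely, it is the rank of the corresponding columns of the complete ratings matrix once there are enough users.

When item $j$ is to be predicted, the new user reveals $Z_M$. The *mask* $M$ is a random nonempty set of items other than $j$, independent of $Z$. We say that *masks have size $q$* if, for each $j$, the possible values of $M$ are all the $q$-subsets of the other items. The regression functions are
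$$\eta_{j,m}(x)=\mathbb E[Z_j\mid Z_m=x].$$
An estimate $\eta_n$ is built from a growing database independent of $(Z,M)$. It is *consistent for item $j$* if $\eta_n(Z_M)-\eta_{j,M}(Z_M)\to0$ in probability.

### 2.2 Proportional estimates

Let $\mathcal R_n$ be the set of database users who have rated item $j$ at time $n$, and let $Y_i$ be the rating given by user $i$. The cosine-type estimate of [3] is
$$\eta_n(x)=\frac{\|x\|}{k_n}\sum_i\frac{Y_i}{\|X_i^{(n)}\|},$$
where $X_i^{(n)}$ collects the available ratings of user $i$ on $M$. The sum runs over the $k_n$ users of $\mathcal R_n$ most similar to $x$. Similarity is the cosine on corated items, multiplied by the fraction of $M$ that is corated.

Call an estimate *proportional* if $\eta_n(\lambda x)=\lambda\eta_n(x)$ for all $\lambda>0$. The cosine-type estimate is proportional. So is any estimate linear in $x$, such as the item-based weighted average of Sarwar et al. [15]. The condition of [3] reads
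$$(\mathbf F_{j,m})\qquad \eta_{j,m}(Z_m)/\|Z_m\|\ \text{ is a.s. a function of }\ Z_m/\|Z_m\|.$$

**Fact 2.1.** *If a proportional estimate is consistent for item $j$, then $(\mathbf F_{j,m})$ holds whenever $\mathbb P(M=m)>0$.*

For the cosine-type estimate, this is Theorem 3.1 of [3]. In general, condition on $M=m$, and let $\mathcal G$ be generated by the whole database and $Z_m/\|Z_m\|$. The variable $\zeta=\eta_{j,m}(Z_m)/\|Z_m\|$ is a limit in probability of $\mathcal G$-measurable variables. Hence $\zeta=\mathbb E[\zeta\mid\mathcal G]$, which equals $\mathbb E[\zeta\mid Z_m/\|Z_m\|]$ by independence.

**Fact 2.2** ([3, Theorem 4.1]). *In the sequential model of [3], suppose that $|M|\ge2$, $k_n\to\infty$, $|\mathcal R_n|\to\infty$ a.s. and $\mathbb E[k_n/|\mathcal R_n|]\to0$. If $(\mathbf F_{j,m})$ holds whenever $\mathbb P(M=m)>0$, then the cosine-type estimate is consistent for item $j$, in $L_1$.*

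(In the proof of Lemma 6.5 of [3], the similarity threshold $1/2$ should be $1-1/d$. This only changes the constants.) Whenever we assert that the cosine-type estimate is consistent, the sampling assumptions of Fact 2.2 are understood.

### 2.3 The statistical problem

We want to know when the conditions $(\mathbf F_{j,m})$ can hold simultaneously. A *convex body* is a compact convex set with nonempty interior. Section 3 uses the following assumption.

$(\mathbf R)$ *We have $Z=\Phi(U)$, where $\Phi$ is affine and $U$ has a density that is bounded away from $0$ and $\infty$ on a convex body of some $\mathbb R^N$ and vanishes elsewhere.*

The dimension $N$ is arbitrary, and the coordinates of $U$ may be dependent. They may include both latent factors and noise, so $(\mathbf R)$ covers low-rank models with or without additive errors.

We call $\eta_{j,m}$ *smooth* if it has a version of class $C^1$ on a neighborhood of the support of $Z_m$. The letters $c,C$ denote positive constants whose values may change.

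## 3 Consistency and rank

**Theorem 3.1.** *Suppose that $(\mathbf R)$ holds, that masks have size $q$, and that the functions $\eta_{j,m}$ with $|m|=q$ are smooth. Then the set of items for which some proportional estimate is consistent has rank at most $q$.*

In particular, if $Z$ also has a density on $\mathbb R^D$, at most $q$ items are predicted consistently, however large the catalogue. For low-rank models there is a converse.

**Corollary 3.1.** *Under the same assumptions, let $q\ge2$. Suppose that the catalogue has rank $r$ and that any $r$ items have rank $r$. Then the cosine-type estimate is consistent for every item if and only if $r\le q$. In that case, every unobserved rating is a.s. a linear function of the observed ones.*

The next result concerns one item of interest, which is exactly the setting of [3].

**Theorem 3.2.** *Suppose that $(\mathbf R)$ holds. Let $j\notin m$ with $|m|\ge2$, and suppose that $Z_m$ has a density. Assume that $m$ and all the sets $m\setminus\{i\}$, $i\in m$, are possible masks, with smooth regression functions. If no partial derivative of $\eta_{j,m}$ vanishes at any point of the support of $Z_m$, then no proportional estimate is consistent for item $j$.*

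Three examples show what the hypotheses are for.

**Example 3.1.** Let $q=d$. Take $Z_D$ uniform on a short interval inside $(1,s)$, and $Z_j=Z_D+\xi_j$ for $j\le d$, with small independent centered uniform errors. The regression of each of the first $q$ items on all the others is $x_D$. Thus $q$ linearly independent items can be predicted consistently.

**Example 3.2.** Let $Z_1,\dots,Z_D$ be a random walk with a uniform starting point and small centered uniform steps. Then $\eta_{D,m}(x)=x_{\max m}$, so $(\mathbf F_{D,m})$ holds for every $m$. The condition on partial derivatives in Theorem 3.2 cannot be omitted.

**Example 3.3.** Let the ratings be independent, with $Z_j$ taking two values $a_j<b_j$ and the ratios $b_j/a_j$ distinct. For $|m|\ge2$, the direction of $Z_m$ determines $Z_m$, so $(\mathbf F_{j,m})$ holds. The regression functions are constant and the rank is $D$. Thus $(\mathbf R)$ cannot simply be dropped.

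A law $\mu$ is *doubling* if $\mu(B(x,2r))\le C\mu(B(x,r))$ for all $r>0$ and all $x$ in its support. Both theorems follow from the next proposition.

**Proposition 3.1.** *Let $k\ge2$, and let $V$ have a doubling law $\mu$ whose support is a convex body $K\subset(0,\infty)^k$. There are no functions $\varepsilon_1,\dots,\varepsilon_k$, of class $C^1$ near $K$, such that for every $j$:*

1. *$\langle\nabla\varepsilon_j(x),x\rangle=\varepsilon_j(x)$ on $K$;*
2. *$\partial_j\varepsilon_j>0$ on $K$;*
3. *$\mathbb E[\varepsilon_j(V)\mid V_{-j}]=0$ a.s.*

**Proof of Proposition 3.1.** Suppose that such functions exist. We find a boundary point of $K$ at which a combination of the $\varepsilon_j$ vanishes to first order, and then contradict condition 3 near that point.

*Step 1: maps preserving $K$.* For $x\in K$, the chord $K\cap(x+\mathbb Re_j)$ contains a zero of $\varepsilon_j$. Otherwise, by compactness, $\varepsilon_j$ would have a constant strict sign on $\{x'\in K:\|x'_{-j}-x_{-j}\|<\delta\}$ for some $\delta>0$. This set has positive probability, which contradicts condition 3.

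By condition 2 the zero is unique. Call it $T_j(x)$. The map $T_j:K\to K$ depends only on $x_{-j}$, and it is continuous because its graph is closed. Moreover,
$$T_j(tx)=tT_j(x)\qquad\text{whenever }x,\,tx\in K.\tag{3.1}$$
Indeed, consider $\varepsilon_j$ on the chord of $K$ through $x$, and $t^{-1}\varepsilon_j(t\,\cdot)$ on the parallel chord of $t^{-1}K$ through $x$. By Lemma 6.2 they agree on the overlap. Together they define a strictly increasing function on an interval, and this function has only one zero.

*Step 2: a common zero.* Let $t_0>1$ be the largest $t$ such that $K\cap tK\ne\emptyset$. By (3.1) and convexity, $T=k^{-1}\sum_jT_j$ maps $K\cap t_0K$ into itself. Brouwer's theorem gives a fixed point $p$. Since $T_j(p)-p\in\mathbb Re_j$, each $T_j$ fixes $p$. Thus all the $\varepsilon_j$ vanish at $p$, and also at $p'=p/t_0\in K$.

Rescale $\varepsilon_j$ so that $\partial_j\varepsilon_j(p)=1$, and put $a_j=\nabla\varepsilon_j(p)$. Condition 1 and Lemma 6.2 give
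$$\langle a_j,p\rangle=0,\qquad \nabla\varepsilon_j(p')=a_j.$$
Let $w_j(x)$ be the average of $\partial_j\varepsilon_j$ on the segment from $T_j(x)$ to $x$. This function is continuous and positive on $K$, equals $1$ at $p$ and $p'$, and satisfies
$$T_j(x)=x-\frac{\varepsilon_j(x)}{w_j(x)}\,e_j.\tag{3.2}$$
Hence, for $z\in\{p,p'\}$ and $x\to z$ in $K$,
$$T(x)=x-\frac1k\sum_j\langle a_j,x-z\rangle e_j+o(\|x-z\|).\tag{3.3}$$

*Step 3: a supporting hyperplane.* Let
$$\mathcal N=\big\{\nu\in\mathbb R^k:\ \langle\nu,p\rangle=1,\quad\langle\nu,p'\rangle\le\langle\nu,x\rangle\le\langle\nu,p\rangle\ \text{ for all }x\in K\big\}.$$
This set is convex, and it is compact because $K$ has interior points. To see that it is nonempty, note that $K$ and $t_0K$ have disjoint interiors, by maximality of $t_0$. So some $\nu\ne0$ satisfies $\langle\nu,x\rangle\le\langle\nu,p\rangle\le\langle\nu,t_0x\rangle$ on $K$. Since $\langle\nu,\cdot\rangle$ is not constant on $K$, we have $\langle\nu,p'\rangle<\langle\nu,p\rangle$. Therefore $\langle\nu,p\rangle>0$, and a multiple of $\nu$ belongs to $\mathcal N$.

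Put $L\nu=\nu-k^{-1}\sum_j\nu_ja_j$. For $\nu\in\mathcal N$, $x\in K$ and $z\in\{p,p'\}$, (3.3) yields
$$\big\langle\nu,\,T(z+\delta(x-z))-z\big\rangle=\delta\langle L\nu,x-z\rangle+o(\delta)\qquad(\delta\downarrow0).$$
Because $T(K)\subset K$, the left side is nonpositive for $z=p$ and nonnegative for $z=p'$. Also $\langle L\nu,p\rangle=1$. Thus $L$ maps $\mathcal N$ into itself and has a fixed point $\nu$. For this $\nu$ we have $\sum_j\nu_ja_j=0$, so
$$R(x):=\sum_j\nu_j\varepsilon_j(x)=o(\|x-p\|).\tag{3.4}$$

*Step 4: localization.* Let $J=\{j:\nu_j\ne0\}$ and $\gamma=\frac12\min_{j\in J}|\nu_j|$. For $r>0$, define
$$\Psi(x)=\langle\nu,p-x\rangle+\gamma\|x-p\|,\qquad H(x)=e^{-\Psi(x)/r}.$$
On $K$ we have $\gamma\|x-p\|\le\Psi(x)\le C\|x-p\|$. Since $H\circ T_j$ is a bounded function of $x_{-j}$, condition 3 gives
$$\int RH\,d\mu=\sum_{j\in J}\int\nu_j\varepsilon_j\,(H-H\circ T_j)\,d\mu.\tag{3.5}$$

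For $j\in J$, put $u_j=\nu_j\varepsilon_j/w_j$. By (3.2) and the choice of $\gamma$, the difference $\Psi\circ T_j-\Psi$ lies between $u_j/2$ and $3u_j/2$. Whatever the sign of $u_j$, it follows that
$$\nu_j\varepsilon_j\,(H-H\circ T_j)\ge w_j|u_j|\big(1-e^{-|u_j|/(2r)}\big)H\ge0.$$

Fix $j\in J$. Since $a_j\ne0$, there is $x_0\in K$ with $\langle a_j,x_0-p\rangle\ne0$. For a small fixed $\kappa>0$ and all small $r$, we have $|u_j|\ge cr$ and $H\ge c$ on $K\cap B(p+r(x_0-p),\kappa r)$. This ball is centered in $K$, so by doubling its measure is at least $c\mu(B(p,r))$. The right side of (3.5) is therefore at least $c\,r\,\mu(B(p,r))$.

To bound the left side, let $\omega(t)=t^{-1}\sup\{|R(x)|:x\in K,\ \|x-p\|\le t\}$. By (3.4), $\omega$ is bounded and tends to $0$ at $0$. Splitting $K$ into dyadic shells around $p$ and using doubling, we get
$$\int|R|H\,d\mu\le r\,\mu(B(p,r))\Big[\omega(r)+\sum_{l\ge1}(2C)^le^{-\gamma2^{l-1}}\omega(2^lr)\Big].$$
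The bracket tends to $0$ with $r$, by dominated convergence. This contradicts the lower bound. $\square$

**Proof of Theorem 3.1.** Suppose that $q+1$ linearly independent items are predicted consistently. Let $V$ be the vector of their ratings, $K$ its support, and $\eta_j$ the regression of $V_j$ on $V_{-j}$. Each $\eta_j$ satisfies $(\mathbf F)$, by Fact 2.1. By Lemma 6.1, $K$ is convex and the law of $V$ is doubling. Since $K$ spans $\mathbb R^{q+1}$ linearly, its affine dimension is $q+1$ or $q$.

In the first case, Lemma 6.1 shows that the functions $\varepsilon_j(x)=x_j-\eta_j(x_{-j})$ satisfy the three conditions of Proposition 3.1, which is impossible.

In the second case, the affine hull of $K$ is a hyperplane $\langle b,x\rangle=1$. Choose $j$ with $b_j\ne0$. The support of $V_{-j}$ is then a convex body, on which $\eta_j=(1-\sum_{i\ne j}b_ix_i)/b_j$. This function violates the Euler identity of Lemma 6.1. $\square$

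**Proof of Corollary 3.1.** Necessity is Theorem 3.1. If $r\le q$, every mask contains $r$ items whose ratings span all the others. So $Z_j$ is a linear function of $Z_m$, and Fact 2.2 applies. $\square$

**Proof of Theorem 3.2.** For $i\in m$, set $\varepsilon_i(x)=\pm\big(\eta_{j,m}(x)-\eta_{j,m\setminus\{i\}}(x_{-i})\big)$. The support of $Z_m$ is connected, so the sign can be chosen to make $\partial_i\varepsilon_i>0$ on it. Condition 3 of Proposition 3.1 is the tower property. If a proportional estimate were consistent, Fact 2.1 and Lemma 6.1 would also give condition 1, which is impossible. $\square$

## 4 The asymptotic bias

We now drop $(\mathbf R)$ and allow any distribution, including integer ratings. In exchange, we assume that raising a rating raises the predictions. Fix $k=q+1\ge2$ items, write $V$ for their ratings, and let $\eta_j$ be the regression of $V_j$ on $V_{-j}$.

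**Theorem 4.1.** *Let $g_1,\dots,g_k:(0,\infty)^{q}\to(0,\infty)$ be positively homogeneous of degree one and of class $C^2$, with positive partial derivatives. There is $c>0$, depending only on $s$ and the $g_j$, such that for every law of $V$ on $[1,s]^k$,*
$$\sum_j\mathbb E\big|g_j(V_{-j})-\eta_j(V_{-j})\big|\ \ge\ c\sum_j\mathbb E\big(V_j-g_j(V_{-j})\big)^2.$$
*If the left side is zero, the $k$ items have rank one.*

When the $g_j$ are the $L_1$ limits of proportional estimates, the left side is the limit of the error studied in [3], summed over the items. The right side is at least $c$ times the total noise variance.

**Example 4.1.** The square cannot be replaced by a smaller power. Let $g_j$ be the arithmetic mean and $V=\Theta\mathbf 1+\sigma\xi$, where $\mathbf 1=(1,\dots,1)$ and $\sigma$ is small. Here $\Theta$ has a $C^1$ density $\psi$ with compact support in $(1,s)$, and $\xi$ is independent of $\Theta$ and uniform on the unit ball of $\mathbf 1^\perp$. The density of $V$ is proportional to $\psi(k^{-1}\sum_ix_i)$ on a cylinder. The chords of this cylinder in direction $j$ have length $O(\sigma)$ and midpoint $g_j$. The left side is therefore $O(\sigma^2)$, while the prediction errors are of order $\sigma$.

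**Proof of Theorem 4.1.** Put $\varepsilon_j(x)=x_j-g_j(x_{-j})$ and $Q=[1,s]^k$. We first find $\pi\in\mathbb R^k$ and $\lambda\in\mathbb R$ such that
$$\sum_j\pi_j\varepsilon_je^{-\lambda\varepsilon_j}\le-\|\varepsilon\|^2\qquad\text{on }Q.\tag{4.1}$$
If $\min_j\varepsilon_j<0$ throughout $Q$, compactness allows us to take $\pi=\mathbf 1$ and $\lambda$ large. If $\max_j\varepsilon_j>0$ throughout $Q$, take $\pi=-\mathbf 1$ and $-\lambda$ large. Otherwise there are $v,w\in Q$ with $\varepsilon(v)\ge0\ge\varepsilon(w)$ coordinatewise.

Any two positive vectors satisfying these inequalities are proportional. Indeed, rescale $w$ so that $w\le v$ and $w_j=v_j$ for some $j$. Then
$$w_j\le g_j(w_{-j})\le g_j(v_{-j})\le v_j,$$
and strict monotonicity forces $w=v$. Hence $\varepsilon$ vanishes on the ray through $v$, and $\min_j\varepsilon_j<0$ off this ray.

The Jacobian of $\varepsilon$ is constant along the ray. It equals $I-W$, where $W$ has zero diagonal, positive entries elsewhere, and $Wv=v$. By the Perron–Frobenius theorem, $\ker(I-W)=\mathbb Rv$, and $\pi^{\top}(I-W)=0$ for some positive vector $\pi$.

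Let $\rho(x)$ be the distance from $x$ to the ray. For $x\in Q$ near the ray, Taylor's formula gives $\|\varepsilon\|\ge c\rho$ and $|\langle\pi,\varepsilon\rangle|\le C\rho^2$. Writing $u^-=\max(-u,0)$ and using $2u^-=|u|-u$, we obtain
$$|\langle\pi,\varepsilon\rangle|\le C\|\varepsilon\|^2,\qquad\sum_j\pi_j(\varepsilon_j^-)^2\ge c\|\varepsilon\|^2$$
near the ray. By compactness these bounds extend to all of $Q$. Since $ue^{-\lambda u}\le u-\lambda(u^-)^2$ for $\lambda>0$, (4.1) holds for large $\lambda$.

Now multiply (4.1) by $\exp(\lambda\sum_ix_i)$. This gives $\sum_j\pi_j\varepsilon_jH_j\le-c\|\varepsilon\|^2$, where
$$H_j=\exp\Big(\lambda\sum_{i\ne j}x_i+\lambda g_j(x_{-j})\Big)$$
is bounded on $Q$ and depends only on $x_{-j}$. Taking expectations,
$$c\,\mathbb E\|\varepsilon(V)\|^2\le\sum_j\pi_j\,\mathbb E\big[(g_j-\eta_j)H_j\big]\le C\sum_j\mathbb E|g_j-\eta_j|.$$
The last assertion follows because any two zeros of $\varepsilon$ are proportional. $\square$

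## 5 Nondifferentiable regression functions

The preceding results suggest that noise always prevents consistency on the whole catalogue. This is false. For $y\in\mathbb R^q$, define the midrange
$$\operatorname{mid}(y)=\tfrac12(\min y+\max y).$$
It is the posterior mean of a uniform location parameter under the flat improper prior (Pitman [13]). We shall make it an exact regression function of a bounded random vector.

For $0<\tau\le1/4$, let $h(t)=\tau\min(t-1,s-t)$. Let $(Z,\Theta)$ be uniform on the convex body
$$\big\{(z,t)\in\mathbb R^D\times[1,s]:\ |z_i-t|\le h(t)\text{ for all }i\big\},\tag{5.1}$$
and let $P_\tau$ be the law of $Z$. Given her level $\Theta$, a user's ratings are independent and uniform around $\Theta$, with a spread that shrinks at both ends of the scale.

**Theorem 5.1.** *Let $3\le q\le d$. There are $\tau_0,C>0$, depending only on $d$, with the following property. Let $0<\tau\le\tau_0$, and let $g$ be a symmetric Borel function on $[1,s]^q$ such that*
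$$|g(y)-\operatorname{mid}(y)|\le\tau(\max y-\min y).\tag{5.2}$$
*Then there is an exchangeable law $P\ll P_\tau$, with $|dP/dP_\tau-1|\le C\tau\le1/2$, under which*
$$\mathbb E[Z_j\mid Z_m]=g(Z_m)\qquad\text{for all }|m|=q\text{ and }j\notin m.$$
*This law satisfies $(\mathbf R)$ and has a density on $\mathbb R^D$. If $g$ is positively homogeneous of degree one and masks have size $q$, the cosine-type estimate is consistent for every item.*

The theorem treats one mask size at a time. It does not cover $q=2$, where the midrange is linear.

**Example 5.1.** The choice $g=\operatorname{mid}$ gives piecewise linear, nondecreasing regression functions and a catalogue of rank $D$. Thus $C^1$ cannot be replaced by Lipschitz in Theorem 3.1.

**Example 5.2.** Let $\xi$ be standard Gaussian in $\mathbb R^q$, let $\bar y$ be the arithmetic mean of $y$, and set
$$g(y)=(1-\theta)\,\mathbb E\operatorname{mid}\big(y+\theta^2\|y-\bar y\mathbf 1\|\,\xi\big)+\theta\bar y.$$
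This function is symmetric, homogeneous and Lipschitz, and it is $C^\infty$ off the line $\mathbb R\mathbf 1$. For small $\theta>0$ it satisfies (5.2), and its partial derivatives off that line are at least $\theta/q-C\theta^2>0$. So Theorems 3.1 and 4.1 both fail when differentiability is lost only at users who give all items the same rating.

**Proof of Theorem 5.1.** We argue by duality, as is classical for measures with prescribed marginals (Strassen [17]). The main input is the inequality of Lemma 6.4. For a bounded symmetric Borel function $a$ of $q$ variables, define
$$S^g_a(z)=\sum_{|m|=q}\ \sum_{j\notin m}\big(z_j-g(z_m)\big)\,a(z_m),\qquad S_a=S_a^{\operatorname{mid}}.\tag{5.3}$$
Unless indicated otherwise, expectations refer to the uniform law on (5.1). Constants depend only on $d$. Put $Y=(Z_1,\dots,Z_q)$ and $\|a\|_*=\mathbb E[h(\Theta)|a(Y)|]$.

Given $\Theta$, the vector $Z$ is uniform on a cube of side $2h(\Theta)$. Rescaling Lemma 6.4 to this cube and integrating gives $\mathbb E|S_a(Z)|\ge c\|a\|_*$. By (5.2), $\mathbb E|S^g_a(Z)-S_a(Z)|\le C\tau\|a\|_*$. Hence, for small $\tau$,
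$$\mathbb E|S_a^g(Z)|\ge c\|a\|_*.\tag{5.4}$$

Next, given $Y=y$, the level $\Theta$ has density proportional to $h^{D-q}$ on the interval $I=[t_-,t_+]$ defined by
$$t_-+h(t_-)=\max y,\qquad t_+-h(t_+)=\min y.$$
Let $\bar h=\max_Ih$. Subtracting the two equations shows that $|I|\le2\bar h$. Since $h$ is $\tau$-Lipschitz, $h\ge(1-2\tau)\bar h$ on $I$. The conditional mean of $\Theta$ is therefore within $C\tau\bar h$ of the midpoint of $I$. Adding the two equations shows that this midpoint is within $\tau\bar h$ of $\operatorname{mid}(y)$. Consequently,
$$\big|\mathbb E[\Theta\mid Y]-\operatorname{mid}(Y)\big|\le C\tau\,\mathbb E[h(\Theta)\mid Y].$$
Since $\mathbb E[Z_{q+1}\mid Y,\Theta]=\Theta$, exchangeability gives $|\mathbb ES_a(Z)|\le C\tau\|a\|_*$. The same bound then holds for $S_a^g$, and (5.4) yields
$$|\mathbb ES_a^g(Z)|\le C\tau\,\mathbb E|S_a^g(Z)|.$$

Thus expectation has norm at most $C\tau$ on the linear subspace $\{S_a^g\}$ of $L_1(P_\tau)$. By the Hahn–Banach theorem, there is a Borel function $b$ with $|b|\le C\tau$ such that
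$$\mathbb E\big[(1-b(Z))\,S_a^g(Z)\big]=0\qquad\text{for all }a.$$
Both $P_\tau$ and $S_a^g$ are invariant under permutations, so we may take $b$ symmetric by averaging. Let $dP$ be proportional to $(1-b)\,dP_\tau$. For small $\tau$, this is an exchangeable probability with the stated density bound, and
$$\mathbb E_P\big[(Z_{q+1}-g(Y))\,a(Y)\big]=0$$
for every bounded symmetric $a$. Symmetrizing an arbitrary bounded $a$ does not change the left side. Hence $\mathbb E_P[Z_{q+1}\mid Y]=g(Y)$, and exchangeability gives the other regressions.

Finally, $P$ is the projection of the law on (5.1) with density proportional to $1-b(z)$, so $(\mathbf R)$ holds. Consistency follows from Fact 2.2. $\square$

## 6 Technical lemmas

**Lemma 6.1.** *Under $(\mathbf R)$, the support $K_m$ of $Z_m$ is compact and convex, and its law $\mu_m$ is doubling. If $K_m$ is a convex body, $\eta_{j,m}$ is smooth and $(\mathbf F_{j,m})$ holds, then $\langle\nabla\eta_{j,m}(x),x\rangle=\eta_{j,m}(x)$ on $K_m$.*

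**Proof of Lemma 6.1.** Let $Q$ be the support of $U$, and write $Z_m=\Phi_m(U)$. Then $K_m=\Phi_m(Q)$. For $x=\Phi_m(u)$ with $u\in Q$, the homothety of center $u$ and ratio $1/2$ maps $Q\cap\Phi_m^{-1}B(x,2r)$ into $Q\cap\Phi_m^{-1}B(x,r)$. It multiplies volumes by $2^{-N}$, so the bounds on the density of $U$ give doubling.

If $K_m$ is a convex body, then $\Phi_m$ is onto. By Fubini's theorem, $\mu_m$ has a density that is positive on the interior of $K_m$. Polar coordinates and $(\mathbf F_{j,m})$ show that the continuous function $\eta_{j,m}(x)/\|x\|$ is constant on the trace of almost every ray on this interior. The Euler identity thus holds on a dense subset of $K_m$, and everywhere on $K_m$ by continuity. $\square$

**Lemma 6.2.** *Let $K\subset(0,\infty)^k$ be a convex body. Let $f$ be $C^1$ near $K$, with $\langle\nabla f(x),x\rangle=f(x)$ on $K$. If $x,tx\in K$, then $f(tx)=tf(x)$ and $\nabla f(tx)=\nabla f(x)$.*

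**Proof of Lemma 6.2.** We may assume $t>1$. The function $\lambda\mapsto f(\lambda x)/\lambda$ has zero derivative on $[1,t]$, which gives the first identity. Differentiating it gives the second when $x$ and $tx$ are interior points.

In general, fix an interior point $x_0$. For $1<\lambda<t$ and small $\delta>0$, the point
$$\lambda(x+\delta x_0)=(1-\lambda\delta)\,\frac{\lambda x}{1-\lambda\delta}+\lambda\delta\,x_0$$
is interior. Applying the interior case to two values of $\lambda$ and letting $\delta\to0$ shows that $\nabla f(\lambda x)$ is constant on $(1,t)$. Continuity gives the endpoints. $\square$

The next lemma uses the rank theorem for inclusion matrices (Gottlieb [10]): *let $k\le l$ and $k+l\le|\Omega|$. If a real function on the $k$-subsets of a finite set $\Omega$ sums to zero over the $k$-subsets of every $l$-subset, then it is zero.*

**Lemma 6.3.** *Let $3\le q<D$, and let $\mathcal V\subset[0,1]$ be a finite set containing $0$, $1/3$ and $1$. Let $\Omega$ be the disjoint union of sets $\Omega_v$, $v\in\mathcal V$, each of size $2D$, and put $x_\omega=v$ for $\omega\in\Omega_v$. If a real function $a$ on the $q$-subsets of $\Omega$ satisfies*
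$$\sum_{F\subset E,\ |F|=q}\ \sum_{\omega\in E\setminus F}\big(x_\omega-\operatorname{mid}(x_F)\big)\,a(F)=0\qquad\text{for all }|E|=D,\tag{6.1}$$
*then $a=0$.*

**Proof of Lemma 6.3.** Group the terms of (6.1) according to $F\cup\{\omega\}$. The inclusion theorem, with $k=q+1$ and $l=D$, gives
$$\sum_{\omega\in E}\big(x_\omega-\operatorname{mid}(x_{E\setminus\omega})\big)\,a(E\setminus\omega)=0\qquad\text{for all }|E|=q+1.\tag{6.2}$$

*Step 1: for $v\in\{0,1\}$, a solution of (6.2) that vanishes on the $q$-subsets of $\Omega_v$ is zero.* We prove that $a(F)=0$ by induction on $i=|F\setminus\Omega_v|$. Fix $G\subset\Omega\setminus\Omega_v$ with $1\le|G|=i\le q$. Apply (6.2) to $E=G\cup B$, where $B\subset\Omega_v$ and $|B|=q-i+1$.

The terms with $\omega\in G$ vanish by induction. The other terms have a common coefficient. This coefficient is nonzero, because $v$ is an endpoint of $[0,1]$ and $G$ contains a value different from $v$. Hence
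$$\sum_{\omega\in B}a\big(G\cup(B\setminus\omega)\big)=0$$
for all such $B$. The inclusion theorem on $\Omega_v$ completes the induction.

*Step 2: symmetry.* Let $\sigma$ be a permutation of one class $\Omega_u$, and choose $v\in\{0,1\}\setminus\{u\}$. Then $a-a\circ\sigma$ solves (6.2) and vanishes on the $q$-subsets of $\Omega_v$, so it is zero. Thus $a(F)$ depends only on the numbers $|F\cap\Omega_u|$.

*Step 3: three values.* Keep only the classes $0$, $1/3$ and $1$, in that order. Write $\alpha(n)$ for the value of $a$ at the count vector $n$, and $\operatorname{mid}(n)$ for the corresponding midrange. In multi-index notation, define the polynomials
$$A=\sum_{|n|=q}\alpha(n)\frac{X^n}{n!},\qquad A^*=\sum_{|n|=q}\operatorname{mid}(n)\,\alpha(n)\frac{X^n}{n!}.$$
Equation (6.2) says that $(\sum_vvX_v)A=(\sum_vX_v)A^*$. The two linear forms are coprime. Therefore
$$A=\Big(\sum_vX_v\Big)B,\qquad A^*=\Big(\sum_vvX_v\Big)B$$
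for some polynomial $B=\sum_{|n|=q-1}b(n)X^n$. Comparing coefficients gives
$$\sum_{v:\,n_v\ge1}\big(v-\operatorname{mid}(n)\big)\,b(n-e_v)=0\qquad\text{for all }|n|=q.\tag{6.3}$$

If $n$ involves exactly two values $u$ and $v$, this reads $b(n-e_u)=b(n-e_v)$. It follows that $b$ takes one value $\beta$ at all indices having a zero entry. For $n=(i,1,l)$ with $i,l\ge1$ and $i+l=q-1$, equation (6.3) becomes
$$b(i,1,l-1)-b(i-1,1,l)=\beta/3.$$
Summing over $i=1,\dots,q-2$, we find
$$(q-2)\beta/3=b(q-2,1,0)-b(0,1,q-2)=0.$$
Since $q\ge3$, we get $\beta=0$. Hence $\alpha(q,0,0)=q!\,\beta=0$, and Step 1 gives $a=0$. $\square$

**Lemma 6.4.** *Let $3\le q<D$, and let $S_a$ be defined by (5.3). There is $c>0$ such that every bounded symmetric Borel function $a$ on $[0,1]^q$ satisfies*
$$\int_{[0,1]^D}|S_a|\ \ge\ c\int_{[0,1]^q}|a|.$$

**Proof of Lemma 6.4.** Fix $y\in[0,1]^q$. Apply Lemma 6.3 with $\mathcal V=\{0,1/3,1,y_1,\dots,y_q\}$, and choose distinct $\omega_1,\dots,\omega_q$ with $x_{\omega_i}=y_i$.

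The matrix of the finite system (6.1) is injective, and its entries are continuous functions of $(x_\omega)$. It therefore stays uniformly bounded below when each $x_\omega$ is replaced by an arbitrary point $z_\omega$ of a small relatively open interval $I_\omega\subset[0,1]$ containing $x_\omega$. Applying this bound to the set function $F\mapsto a(z_F)$ gives
$$|a(z_{\omega_1},\dots,z_{\omega_q})|\le C_y\sum_{E\subset\Omega,\ |E|=D}|S_a(z_E)|,\qquad z\in\prod_\omega I_\omega,$$
where $C_y$ and the intervals do not depend on $a$. Integrating over $z$, we obtain
$$\int_{I_{\omega_1}\times\dots\times I_{\omega_q}}|a|\le C'_y\int_{[0,1]^D}|S_a|.$$
Finitely many of these boxes cover $[0,1]^q$, which proves the lemma. $\square$
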